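\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{What Robust Queueing Computes from Exact Moments\\ in Queues with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Queueing (RQ) estimates the mean stationary workload by maximizing, over all time horizons, the mean of the net input plus $b$ times its standard deviation.
When customers abandon, existing algorithms replace these two moments by surrogates.
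We ask what the formula returns when it is given the exact moments.
For the reflected-diffusion model of a single-server queue, with any stable load and any continuously differentiable cumulative hazard of patience, it measures the spread of the workload.
At the standard value $b=\sqrt2$ it lies between $3/4$ and $2$ times the workload's standard deviation, and the constant $2$ is best possible.
It can tend to zero while the mean workload tends to infinity.
The mean is recovered by replacing the variance of the effective input with the covariance between offered and effective input.
In the diffusion model this gives an exact formula of Pollaczek--Khinchine type, and an RQ value between one and two times the mean, with both constants sharp.
The RQ bounds pass to critically loaded $GI/GI/1{+}GI$ queues in the heavy-traffic limit, under functional central limit and uniform integrability assumptions.
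For stable $M/GI/1{+}GI$ queues with a finite third service moment we also give bounds that involve no limit.
The exact-moment RQ value is at most $2b+39b^2$ standard deviations, and the covariance formula is an upper bound on the mean with an explicit relative error.
\end{abstract}

\textbf{Keywords:} robust queueing, customer abandonment, effective input, idle-time variance, log-concavity, Pollaczek--Khinchine formula

\section{Introduction}

In a service system with impatient customers, only part of the offered work reaches the server.
This part, the effective input, determines the workload through the same reflection map as in a queue without abandonment.
It is therefore tempting to take an approximation that works for ordinary queues and apply it to the effective input.

You \cite{you} develops Robust Queueing (RQ) for the $GI/GI/1{+}GI$ queue from this starting point.
Let $m(t)$ and $v(t)$ be the stationary mean and variance of the effective net input over an interval of length $t$.
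The generic approximation to the mean workload in \cite[Eq.~(6)]{you} is
\begin{equation}\label{eq:RQ}
    R_b\triangleq\sup_{t\ge0}\bigl\{m(t)+b\sqrt{v(t)}\bigr\}.
\end{equation}
Since $m$ and $v$ are not available from the primitives, You builds surrogates for them and solves a fixed-point equation.
The resulting algorithms have the correct heavy-traffic scales, and the refined one is numerically accurate over a wide range.

We study \eqref{eq:RQ} itself.
\emph{If $m$ and $v$ were known exactly, what would RQ compute?}
In the heavy-traffic diffusion model, the answer is the standard deviation of the workload, up to universal constants.
Without abandonment this cannot be seen, because the workload is then exponential and its mean and standard deviation agree.
With abandonment the two can be arbitrarily far apart.

A translation argument suggests why.
While the server is busy, adding a constant to the workload and to every patience time changes no abandonment decision.
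The effective input therefore registers the location of the workload only through idle periods, which are rare in overload.
They cannot simply be ignored, however.
The drift $m(t)$ is minus the expected idle time, so the supremum in \eqref{eq:RQ} runs over horizons long enough for rare idle periods to matter.
Most of our work goes into bounding the variance of the idle time over all horizons.

\subsection{Literature Review}

\paragraph{Robust queueing.}
Fendick and Whitt \cite{fendick} used the variance--time curve of the input to predict the mean workload.
RQ was introduced by Bandi, Bertsimas and Youssef \cite{bandi}, and the form \eqref{eq:RQ} is due to Whitt and You \cite{whittyou}.
Without abandonment, $b=\sqrt2$ makes it exact for $M/GI/1$ and asymptotically exact in heavy traffic.
The closest work to ours is \cite{you}.
It derives the heavy-traffic variance function of the effective input for polynomial abandonment drift, including its long-run slope, and proves limits for two surrogate fixed points.
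It does not evaluate \eqref{eq:RQ} with the exact drift, and we know of no other work that does.

\paragraph{Queues with abandonment.}
The diffusion model below arises in \cite{wardglynn,reedward}, and convergence of stationary laws is treated in \cite{lwy}.
Steady-state approximations with guarantees across regimes are given in \cite{huang,wang}.
These results concern the stationary distribution, not its relation to the second moments of the input.
For Poisson arrivals we use the classical level-crossing equation \cite{baccelli} and its series solution; see \cite{inoue}.

\paragraph{Boundary processes and log-concavity.}
Long-run variance parameters for the regulators of Brownian motion on an interval were found in \cite{berger,williams}.
Glynn and Wang \cite{glynnwang} treat general reflected diffusions through a Poisson equation with boundary data, and we use their martingale.
We combine it with a standard time-reversal argument \cite{lyons}.
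We also borrow three ideas from the study of log-concave laws: the concave density--quantile function \cite{bobkov}, comparison with truncated exponential laws \cite{fradelizi}, and a second-moment bound for the Stein kernel \cite{chen}.

\subsection{Contributions and Organization}

There are three contributions.
Write $\bar z$ and $\sigma$ for the mean and standard deviation of the stationary workload.

\begin{itemize}
\item \textbf{RQ with exact moments.}
In the diffusion model, $\frac34\sigma\le R_{\sqrt2}\le2\sigma$ for every stable load and every $C^1$ cumulative hazard.
The upper constant is sharp, and no fixed $b$ makes $R_b$ comparable to $\bar z$ across the model.

\item \textbf{A covariance formula for the mean.}
In the same model, $\bar z$ equals the long-run covariance rate of offered and effective input divided by twice the idle rate.
Using this covariance in place of $v$ in \eqref{eq:RQ}, with $b=\sqrt2$, gives a value between $\bar z$ and $\bar z+\sigma^2/\bar z\le2\bar z$.

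\item \textbf{Results for the queues themselves.}
Both suprema converge in the critical heavy-traffic regime, under the hypotheses used for the variance limit in \cite{you}.
For stable $M/GI/1{+}GI$ queues with a finite third service moment, we bound $R_b/\sigma$ from above and the error of the covariance formula on both sides, for every patience law.
\end{itemize}

Section~\ref{sec:prelim} defines the models.
Sections~\ref{sec:var} and~\ref{sec:cov} treat the variance and covariance formulas in the diffusion model.
Section~\ref{sec:queues} returns to queues, and Section~\ref{sec:conc} lists what remains open.
The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Offered and Effective Input}

Consider a stationary first-come-first-served $GI/GI/1{+}GI$ queue with arrival rate $\lambda$.
Service times are distributed as $V$, with mean $1/\mu$, and $\rho\triangleq\lambda/\mu$.
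Patience times have distribution function $F$, and $\bar F\triangleq1-F$.
Arrivals, service times and patience times are mutually independent.
A customer is served if and only if its patience exceeds the workload (virtual waiting time) that it finds on arrival.

The \emph{offered input} $X(t)$ is the total service requirement of the arrivals in $(0,t]$.
The \emph{effective input} $Y(t)$ counts only those who are eventually served, and $N(t)\triangleq Y(t)-t$.
With $Z(t)$ the workload and $L(t)$ the cumulative idle time,
\begin{equation}\label{eq:balance}
    Z(t)=Z(0)+N(t)+L(t).
\end{equation}
We write $Z$ for $Z(0)$ and set
\[
    m(t)\triangleq\E[N(t)],\qquad v(t)\triangleq\Var(N(t)),\qquad \kappa(t)\triangleq\Cov(X(t),N(t)).
\]
By stationarity $m(t)=-pt$, where $p\triangleq\E[L(1)]$ is the \emph{idle rate}.
In addition to \eqref{eq:RQ}, define
\[
    R\triangleq R_{\sqrt2},\qquad
    R^\times\triangleq\sup_{t\ge0}\bigl\{m(t)+\sqrt{2\kappa(t)^+}\bigr\},\qquad
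    \kappa_\infty\triangleq\lim_{t\to\infty}\frac{\kappa(t)}{t}.
\]
Without abandonment $\kappa=v$, so $R$ and $R^\times$ are two extensions of the same formula.

\subsection{The Diffusion Model}

\begin{assumption}\label{as:H}
The function $H:[0,\infty)\to[0,\infty)$ is nondecreasing and continuously differentiable, with $H(0)=0$.
The load parameter $c\in\mathbb R$ satisfies $c<H(\infty)$.
\end{assumption}

The diffusion model is the stationary solution of \eqref{eq:balance} with
\[
    X(t)=\sqrt2B(t),\qquad N(t)=X(t)+\int_0^t\bigl(c-H(Z(s))\bigr)ds,
\]
where $B$ is a standard Brownian motion and $L$ is the regulator at zero.
The definitions above apply unchanged.
The base diffusion of \cite{you} has $H(x)=x^k$, and under the scaling of \cite{reedward} the function $H$ is the cumulative hazard of patience.
A linear time change affects neither supremum, so the infinitesimal variance $2$ is only a normalization.
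For $s>0$, the map $Z(t)\mapsto Z(s^2t)/s$ preserves the class of models and divides $\bar z$, $\sigma$, $1/p$, $R_b$ and $R^\times$ by $s$.
We call this \emph{rescaling}.

The stationary density
\[
    \pi(x)\propto\exp\Bigl\{cx-\int_0^xH(y)dy\Bigr\},\qquad x\ge0,
\]
is log-concave, and so has a nondecreasing hazard rate.
Let $\Pi$ be its distribution function and $\overline\Pi\triangleq1-\Pi$.
Define
\[
    \psi(x)\triangleq\frac{\pi(0)\overline\Pi(x)}{\pi(x)}\in(0,1],\qquad
    h(x)\triangleq\int_0^x\psi(y)dy,\qquad
    w\triangleq\E[\psi(Z)^2].
\]
For $H(x)=x^k$, the constant $w$ is the long-run variance-reduction factor $w_{c,k}(\infty)$ of \cite[Proposition~3]{you}.

\section{Robust Queueing with the Exact Variance}\label{sec:var}

Assumption~\ref{as:H} is in force in this section and the next.
Write $\Delta_tf\triangleq f(Z(t))-f(Z(0))$, $\Delta_tZ\triangleq Z(t)-Z(0)$ and $d(t)\triangleq\E[(\Delta_tZ)^2]$.

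\subsection{The Moments of the Effective Net Input}

\begin{lemma}[Moment identities]\label{lm:moments}
The idle rate is $p=\pi(0)$, and for all $t\ge0$,
\begin{align}
    v(t)&=d(t)+\Var(L(t)),\qquad \Var(L(t))=2wt-\E[(\Delta_th)^2],\label{eq:v}\\
    \kappa(t)&=2p\bar zt+\E\bigl[\Delta_tZ\,(\Delta_tZ-\Delta_th)\bigr].\label{eq:kappa}
\end{align}
\end{lemma}

The first part of the variance saturates on the time scale $\sigma^2$.

\begin{lemma}[Workload increments]\label{lm:d}
We have $\sigma\le\bar z\le1/p$ and
\[
    \frac{2\sigma^2t}{t+2\sigma^2}\le d(t)\le2\sigma^2,\qquad d(\sigma^2)\ge2(1-e^{-1/2})\sigma^2 .
\]
\end{lemma}

The second part is bounded in terms of $p$ and $\sigma$ alone.

\begin{proposition}[Idle-time variance]\label{prop:idle}
For all $t\ge0$,
\[
    \Var(L(t))\le2p\sigma t+\tfrac12p^2t^2 .
\]
Moreover, $w\le2p\sigma/\sqrt3$.
\end{proposition}

The proof compares $\pi$ with the truncated exponential density that has the same $p$ and $\sigma$.
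That density corresponds to deterministic patience.

\subsection{Universal Bounds}

By \eqref{eq:v}, Lemma~\ref{lm:d} and Proposition~\ref{prop:idle},
\begin{equation}\label{eq:square}
    2v(t)\le4\sigma^2+4p\sigma t+p^2t^2=(2\sigma+pt)^2 .
\end{equation}
This gives the upper bound in our main result.

\begin{theorem}[RQ with exact moments]\label{thm:main}
Under Assumption~\ref{as:H} the following hold.
\begin{enumerate}
\item $\frac34\sigma\le R\le2\sigma$.
\item $R/\sigma\to2$ along every sequence of models with $p\sigma\to0$, and in particular whenever $\sigma/\bar z\to0$.
\item For every $b>0$, $R_b\le(\sqrt2\,b+b^2/\sqrt3)\,\sigma$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Overload in the base diffusion]\label{cor:over}
Let $H(x)=x^k$ for an integer $k\ge1$.
As $c\to\infty$,
\[
    \bar z\sim c^{1/k},\qquad R\sim2\sigma\sim\frac{2}{\sqrt k}\,c^{-(k-1)/(2k)},
\]
and $R_b/\bar z\to0$ for every fixed $b$.
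\end{corollary}

Thus the constant $2$ cannot be lowered.
As the mean workload diverges, $R$ tends to $2$ if $k=1$ and to $0$ if $k\ge2$.

\begin{remark}[Why the fixed-point algorithms are not affected]
The algorithms of \cite{you} replace the slope $-p$ of $m$ by $c-z^k$, where $z$ is the trial value.
In the base diffusion with $b=\sqrt2$, the first algorithm solves $z(z^k-c)=1$, so $z\sim c^{1/k}$ as required.
Its slope $-1/z$ is polynomially small in $c$, whereas the true slope $-p$ is exponentially small.
The self-consistency step is therefore more than an approximation of the drift.
In overload it supplies the location of the workload, which \eqref{eq:RQ} loses.
\end{remark}

\section{Robust Queueing with the Covariance}\label{sec:cov}

The mean workload appears as a coefficient in \eqref{eq:kappa}, and the other term there is nonnegative and bounded.

\begin{theorem}[Covariance formula]\label{thm:cov}
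Under Assumption~\ref{as:H},
\begin{equation}\label{eq:PK}
    \bar z=\frac{\kappa_\infty}{2p},
\end{equation}
and
\[
    \bar z\le R^\times\le\bar z+\frac{\sigma^2}{\bar z}\le2\bar z .
\]
Over all such models, the infimum of $R^\times/\bar z$ is $1$ and the supremum is $2$.
For $H(x)=x^k$, $R^\times/\bar z\to1$ both as $c\to-\infty$ and as $c\to\infty$.
\end{theorem}

In an $M/GI/1$ queue, $\kappa_\infty=\lambda\E[V^2]$ and $p=1-\rho$, so \eqref{eq:PK} is the Pollaczek--Khinchine formula.
Its numerator can be read as a variance or as a covariance.
With abandonment the variance reading gives $w/p$, which is at most $2\sigma/\sqrt3$ by Proposition~\ref{prop:idle}.
The covariance reading remains exact in the diffusion model.

\section{Results for the Queueing Models}\label{sec:queues}

\subsection{Heavy-Traffic Limit for the \texorpdfstring{$GI/GI/1{+}GI$}{GI/GI/1+GI} Model}

We use the setting of \cite[Theorem~3 and Corollary~1]{you}.

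\begin{assumption}\label{as:HT}
A family of stationary queues, indexed by $\alpha\downarrow0$, satisfies Assumptions~1 and~2 of \cite{you}, with a fixed service law and a fixed standardized interarrival law.
In particular, the arrival index of dispersion is bounded and the patience distribution function is $F(\alpha x)$, where $F(x)\sim\beta x^k$ at zero.
With $\varepsilon\triangleq\alpha^{k/(k+1)}$, we have $(\rho_\alpha-1)/\varepsilon\to c$.
The scaled arrival process, service sums and initial workload satisfy the joint functional central limit theorem of \cite[Theorem~3]{you}, and the limiting initial workload is stationary and independent of the Brownian motions.
For each $t$, the variables $(\varepsilon N^\alpha(t/\varepsilon^2))^2$ are uniformly integrable.
\end{assumption}

Let $c_x^2$ be the sum of the squared coefficients of variation of the interarrival and service times.
Scale time by $\varepsilon^{-2}$ and space by $\varepsilon$.
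Theorem~3 of \cite{you} and its proof show that the centered offered input and the effective net input then converge jointly in distribution.
The limits are those of the stationary reflected diffusion with drift $c-\beta x^k$ and infinitesimal variance $c_x^2/\mu$.
A star denotes a quantity of this diffusion.

\begin{theorem}[Convergence of the suprema]\label{thm:HT}
Under Assumption~\ref{as:HT}, $\varepsilon R_b^\alpha\to R_b^*$ for each $b>0$, and $\varepsilon R^{\times,\alpha}\to R^{\times,*}$.
Hence
\[
    \tfrac34\sigma^*\le\lim_{\alpha\downarrow0}\varepsilon R^\alpha\le2\sigma^*,\qquad
    \bar z^*\le\lim_{\alpha\downarrow0}\varepsilon R^{\times,\alpha}\le2\bar z^* .
\]
\end{theorem}

\subsection{Finite-System Bounds for the \texorpdfstring{$M/GI/1{+}GI$}{M/GI/1+GI} Model}

With Poisson arrivals no limit is needed, and the patience law may have atoms.
Let $\bar G(r)\triangleq\PP(V>r)$, and let $V_e$ have the equilibrium density $\mu\bar G$.

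\begin{theorem}[Poisson arrivals]\label{thm:MG}
Consider a stationary $M/GI/1{+}GI$ queue with $\E[V^3]<\infty$, $\bar F(0)>0$ and $\rho\bar F(\infty)<1$.
\begin{enumerate}
\item For every $b>0$, $R_b\le(2b+39b^2)\,\sigma$.
\item The limit $\kappa_\infty$ exists, $\delta\triangleq1-\rho^{-1}+\E[V_e]/\bar z$ is nonnegative, and
\[
    1-\frac{\sqrt{\delta\,\E[V_e^2]}}{\E[V_e]}\le\frac{\bar z}{\kappa_\infty/(2p)}\le1 .
\]
\end{enumerate}
\end{theorem}

Without abandonment $\delta=0$, and Part~(2) is an equality.
For a fixed service law, Part~(2) makes \eqref{eq:PK} asymptotically exact whenever $\rho\to1$ and $\bar z\to\infty$, however the patience law varies.
The underloaded, critical and overloaded heavy-traffic regimes thus need no separate treatment.

\begin{example}
In the $M/M/1{+}M$ queue with abandonment rate $\alpha$, the workload has an atom $p$ at zero and density $p\lambda\exp\{\lambda(1-e^{-\alpha x})/\alpha-\mu x\}$.
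Fix $\lambda>\mu$ and let $\alpha\downarrow0$.
Laplace's method gives $\bar z\sim\alpha^{-1}\log\rho$ and $\sigma^2\sim1/(\mu\alpha)$.
By Part~(1), $R_b/\bar z=O(\sqrt\alpha)$ for every fixed $b$.
\end{example}

\begin{remark}
The constant $39$ is not optimized.
No lower bound on $R/\sigma$ holds for all finite systems, since $R/\sigma=\sqrt{\rho/(2-\rho)}$ in the $M/M/1$ queue.
\end{remark}

\section{Conclusion}\label{sec:conc}

In the diffusion model with abandonment, the RQ formula has two natural readings.
With the variance of the effective input it estimates the standard deviation of the workload.
With the covariance of offered and effective input it estimates the mean.
Both statements hold with universal constants at the single value $b=\sqrt2$.

The best lower constant in Theorem~\ref{thm:main} remains open.
It lies in $[3/4,1]$, because $R=\sigma$ when $H\equiv0$.
We have no finite-system bounds for renewal arrivals, and none for $R^\times$.
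Finally, $p$ and $\kappa$ are endogenous, so an algorithm based on \eqref{eq:PK} would need a surrogate for their ratio.

\appendix
\section{Proofs}

We use the following standard facts about the diffusion.
It is reversible, with Dirichlet form $\mathcal E(f,g)=\E[f'(Z)g'(Z)]$ on the locally absolutely continuous $f$ with $f,f'\in L^2(\pi)$.
Let $\mathcal A\ge0$ be the associated self-adjoint operator, and let $\nu_f$ be the spectral measure of $f-\E[f(Z)]$.
This measure is carried by $(0,\infty)$, and
\begin{equation}\label{eq:spectral}
    \int d\nu_f=\Var(f(Z)),\qquad
    \int\xi\,\nu_f(d\xi)=\mathcal E(f,f),\qquad
    \E[(\Delta_tf)^2]=2\int(1-e^{-\xi t})\,\nu_f(d\xi).
\end{equation}
In particular, $\E[(\Delta_tf)^2]\le2t\,\mathcal E(f,f)$.
We write $\id$ for the identity function.

\subsection{Proof of Lemma~\ref{lm:moments}}

We have $h'(0)=1$ and $h''+(c-H)h'=(\pi\psi)'/\pi=-\pi(0)$.
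It\^o's formula gives
\begin{equation}\label{eq:ito}
    \Delta_th=L(t)-\pi(0)t+M(t),\qquad M(t)\triangleq\sqrt2\int_0^t\psi(Z(s))dB(s).
\end{equation}
Hence $L(t)$ is square integrable and $p=\pi(0)$.
Also $\Var(M(t))=2wt$, and
\begin{equation}\label{eq:Epsi}
    \E[\psi(Z)]=p\int_0^\infty\overline\Pi(x)dx=p\bar z .
\end{equation}

Reversing the path on $[0,t]$ preserves its law and changes the sign of every $\Delta_tf$.
It leaves $L(t)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\int_0^t\mathbf 1\{Z(s)\le\epsilon\}ds$ unchanged.
Therefore $L(t)$ is uncorrelated with $\Delta_tZ$ and $\Delta_th$.
Taking variances in $N(t)=\Delta_tZ-L(t)$ and in $M(t)=\Delta_th-L(t)+pt$ proves \eqref{eq:v}.

With $g\triangleq\id-h$, equations \eqref{eq:balance} and \eqref{eq:ito} give
\begin{equation}\label{eq:Ndecomp}
    N(t)+pt=\Delta_tg+M(t).
\end{equation}
By \eqref{eq:Epsi}, $\Cov(X(t),M(t))=2p\bar zt$.
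The variable $X(t)-\Delta_tZ=-L(t)-\int_0^t(c-H(Z(s)))ds$ is square integrable and invariant under reversal.
Thus $\Cov(X(t),\Delta_tg)=\E[\Delta_tZ\,\Delta_tg]$, which proves \eqref{eq:kappa}. \qed

\subsection{Proof of Lemma~\ref{lm:d}}

Equation \eqref{eq:Epsi} gives $p\bar z\le1$.
Since the hazard rate is nondecreasing, $\E[Z-x\mid Z>x]\le\bar z$.
Hence $\E[Z^2]=2\int_0^\infty\E[(Z-x)^+]dx\le2\bar z^2$, that is, $\sigma\le\bar z$.

Rescale so that $\sigma=1$.
The Stein kernel $\tau(x)\triangleq\pi(x)^{-1}\int_x^\infty(y-\bar z)\pi(y)dy$ satisfies $0\le\tau(x)\le x/p$ and $\Cov(Z,f(Z))=\E[\tau f']$, where functions inside expectations are evaluated at $Z$.
In particular $\E[\tau]=1$.
We claim that $\E[\tau^2]\le2$.
This is the one-dimensional case of a bound in \cite{chen}, and we include a direct proof.

Differentiation gives $(\pi\tau')'=(H'\tau-1)\pi\ge-\pi$.
Multiplying by $\tau^2$ and integrating over $[0,x]$,
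\[
    2\int_0^x\tau(\tau')^2\pi\le\int_0^x\tau^2\pi+\pi(x)\tau(x)^2\tau'(x).
\]
The last term has nonpositive lower limit as $x\to\infty$, since otherwise $\tau^3$ would grow at least exponentially.
Thus $2\E[\tau(\tau')^2]\le\E[\tau^2]$.
For an independent copy $Z'$ of $Z$, the Cauchy--Schwarz inequality gives the known weighted Poincar\'e inequality (see \cite{saumard})
\[
    \Var(\tau)\le\tfrac12\E\Bigl[(Z-Z')\int_{Z'}^Z(\tau')^2\Bigr]=\E[\tau(\tau')^2].
\]
Therefore $\E[\tau^2]-1\le\E[\tau^2]/2$, which is the claim.

For $\epsilon>0$, let $f=(\mathcal A+\epsilon)^{-1}(\id-\bar z)$ and $S=\int(\xi+\epsilon)^{-1}d\nu_{\id}$.
Then $S=\E[\tau f']$ and $\mathcal E(f,f)\le S$, so $S^2\le2S$.
Letting $\epsilon\downarrow0$ shows that the probability measure $\nu_{\id}$ satisfies $\int\xi^{-1}d\nu_{\id}\le2$.

Now apply \eqref{eq:spectral}.
The bound $d(t)\le2$ is immediate.
The inequality $1-e^{-\xi t}\ge t/(t+\xi^{-1})$ and Jensen's inequality give $d(t)\ge2t/(t+2)$.
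Finally, $u\mapsto\log(2+u)+1/u$ is minimized on $(0,\infty)$ at $u=2$, so $e^{-\xi}\le e^{-1/2}(2+\xi^{-1})/4$.
Integrating gives $d(1)\ge2(1-e^{-1/2})$. \qed

\subsection{An Inequality for Truncated Exponential Laws}

For $\gamma\in\mathbb R$, consider the probability density $p_\gamma e^{2\gamma x}$ on $[0,1]$.
Put $\Lambda(\gamma)\triangleq\coth\gamma-1/\gamma$ and $q\triangleq\gamma/\sinh\gamma$, with values at $\gamma=0$ defined by continuity.
Its value at zero and its variance are
\[
    p_\gamma=\gamma\coth\gamma-\gamma=qe^{-\gamma},\qquad
    \sigma_\gamma^2=\frac{\Lambda'(\gamma)}4=\frac{1-q^2}{4\gamma^2}.
\]
Let $\Gamma(s)\triangleq\sqrt s\coth\sqrt s$.

\begin{lemma}\label{lm:elem}
For all $\gamma\in\mathbb R$ and $\theta\ge0$,
\[
    \Gamma(\gamma^2+\theta)-\Gamma(\gamma^2)\le\sigma_\gamma\theta+p_\gamma/4,\qquad
    \Gamma'(\gamma^2)\le2\sigma_\gamma/\sqrt3 .
\]
\end{lemma}

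\begin{proof}
For $\gamma>0$, replacing $\gamma$ by $-\gamma$ increases $p_\gamma$ and changes nothing else.
By continuity we may assume $\gamma>0$.
We first show that
\begin{equation}\label{eq:Lbounds}
    q^2\le\frac3{3+\gamma^2},\qquad \Lambda'\ge\frac1{3+\gamma^2},\qquad \Lambda\le\Lambda_1\triangleq\frac{\gamma}{\sqrt{9+\gamma^2}}.
\end{equation}
The first two bounds follow from $\sinh^2\gamma\ge\gamma^2+\gamma^4/3$.
For the third, $\Lambda'=1-\Lambda^2-2\Lambda/\gamma$, while with $y=3/\sqrt{9+\gamma^2}$,
\[
    \Lambda_1'-(1-\Lambda_1^2-2\Lambda_1/\gamma)=y(1-y)(2-y)/3\ge0 .
\]
Thus $f=\gamma^2(\Lambda_1-\Lambda)$ satisfies $f'\ge-(\Lambda_1+\Lambda)f$ and $f(0)=0$, so $f\ge0$.

Let $a=\Gamma'(\gamma^2)=(\coth\gamma-\gamma/\sinh^2\gamma)/(2\gamma)$.
Expanding the square gives
\begin{equation}\label{eq:a}
    a^2=\sigma_\gamma^2+\frac{q^2\Lambda^2}{4\gamma^2}.
\end{equation}
By \eqref{eq:Lbounds}, $a^2/\sigma_\gamma^2\le1+3/(9+\gamma^2)\le4/3$.
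This is the second assertion.

The partial-fraction expansion $\Gamma'(s)=2\sum_{n\ge1}n^2\uppi^2/(s+n^2\uppi^2)^2$ shows that $\Gamma'$ is convex.
Since $x\coth x-x$ is decreasing, $\Gamma'(s)\le1/(2\sqrt s)$.
Hence $\Gamma'\le\sigma_\gamma$ on $[s_1,\infty)$, where $s_1=1/\Lambda'=\gamma^2+q^2/\Lambda'$.
On $[\gamma^2,s_1]$, the function $\Gamma'-\sigma_\gamma$ lies below the segment from $(\gamma^2,a-\sigma_\gamma)$ to $(s_1,0)$.
Using $0\le a-\sigma_\gamma\le(a^2-\sigma_\gamma^2)/\sqrt{\Lambda'}$, then \eqref{eq:a} and \eqref{eq:Lbounds},
\[
    \int_{\gamma^2}^{\gamma^2+\theta}(\Gamma'-\sigma_\gamma)
    \le\frac{(a-\sigma_\gamma)q^2}{2\Lambda'}
    \le\frac{q^4\Lambda^2}{8\gamma^2(\Lambda')^{3/2}}
    \le\frac{p_\gamma}8\,\Theta(\gamma),\qquad
    \Theta(\gamma)\triangleq\frac{q^3e^\gamma(3+\gamma^2)^{3/2}}{9+\gamma^2}.
\]
It remains to show that $\Theta\le2$.
We have
\[
    (\log\Theta)'=1-3\Lambda+\frac{3\gamma}{3+\gamma^2}-\frac{2\gamma}{9+\gamma^2},\qquad
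    (\log\Theta)''\le-\frac{6\gamma^2}{(3+\gamma^2)^2}+\frac{2\gamma^2-18}{(9+\gamma^2)^2}<0,
\]
where the second formula uses \eqref{eq:Lbounds}.
From $\Lambda(1)=0.3130\ldots$, $\Lambda(2)=0.5373\ldots$ and $\sinh2=3.6268\ldots$ we obtain
\[
    (\log\Theta)'(1)>0,\qquad -0.07<(\log\Theta)'(2)<0,\qquad \Theta(2)<1.77 .
\]
By concavity the maximum lies in $[1,2]$, and it is at most $1.77e^{0.07}<2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:idle}}

We bound the variance by a test function, pass to a truncated exponential law, and then choose the test function explicitly.

\paragraph{A test-function bound.}
Since $w=\mathcal E(h,h)$, equations \eqref{eq:v} and \eqref{eq:spectral} give
\begin{equation}\label{eq:Lspec}
    \Var(L(t))=2\int(\xi t-1+e^{-\xi t})\,\nu_h(d\xi).
\end{equation}
For $y\ge0$,
\begin{equation}\label{eq:y}
    \frac{y^2}{2+y}\le y-1+e^{-y}\le\frac{y^2}{1+y},
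\end{equation}
because $(2-y)/(2+y)\le e^{-y}\le1/(1+y)$.
Fix $t>0$ and let $\theta=1/t$.
Then $\Var(L(t))\le2tS$, where $S=\int\xi^2(\xi+\theta)^{-1}d\nu_h$.
The function $f=\mathcal A(\mathcal A+\theta)^{-1}h$ satisfies
\[
    S=\mathcal E(f,f)+\theta\Var(f(Z))=\mathcal E(h,f)=p\bigl(\E[f(Z)]-f(0)\bigr).
\]
Let $j\in C^1[0,1]$ with $j(0)=1$ and $j(1)=0$.
Since $|j(\Pi)|$ is at most a constant times $\overline\Pi\le\pi/p$, Fubini's theorem gives
\[
    \E[f(Z)]-f(0)=\int_0^\infty j(\Pi(x))f'(x)dx+\Cov\bigl(1+j'(\Pi(Z)),f(Z)\bigr).
\]
Put $I(u)\triangleq\pi(\Pi^{-1}(u))$ for $0\le u<1$.
By Cauchy--Schwarz, the square of the right-hand side is at most $S\{\int_0^1j^2/I^2+\theta^{-1}\int_0^1(1+j')^2\}$.
Therefore
\begin{equation}\label{eq:dual}
    \Var(L(t))\le2pt\,\Phi(I,j),\qquad
    \Phi(I,j)\triangleq p\int_0^1\frac{j^2}{I^2}\,du+\frac p\theta\int_0^1(1+j')^2du .
\end{equation}

\paragraph{Reduction to a truncated exponential law.}
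The function $I$ is positive and concave, since $I'=c-H\circ\Pi^{-1}$.
As $I(0)=p$, it follows that $I(u)\ge p(1-u)$.
Realize $Z=\int_0^Udu/I(u)$ with $U$ uniform on $(0,1)$.
For an independent copy $U'$, we have $\sigma^2=\frac12\E[(\int_{U'}^Udu/I)^2]$, which decreases strictly when $I$ increases.
For the functions $p+su$ with $s\ge-p$, the corresponding standard deviation falls continuously from $1/p$ to $0$.
Hence there is $I_*(u)=p+su$ such that $Z_*=\int_0^Udu/I_*(u)$ has standard deviation $\sigma$.

If $s=-p$, then $I=I_*$ and $w=1=p\sigma$, and both assertions follow from $\Var(L(t))\le2wt$.
Otherwise $Z_*$ is bounded.
The assertions are invariant under rescaling, so we may assume that $Z_*$ has density $\pi_*(x)=pe^{2\gamma x}$ on $[0,1]$.
Then $p=p_\gamma$ and $\sigma=\sigma_\gamma$.

We claim that if $j$ is also nonnegative and convex, then
\begin{equation}\label{eq:compare}
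    \int_0^1\frac{j^2}{I^2}\,du\le\int_0^1\frac{j^2}{I_*^2}\,du .
\end{equation}
The function $K(u)=\E[(Z_*-\E Z_*)\mathbf 1\{U>u\}]$ is concave and positive on $(0,1)$.
With $D=1/I-1/I_*$,
\[
    \int_0^1KD\,du=\Cov(Z,Z_*)-\Var(Z_*)\le0,
\]
because $Z$ and $Z_*$ have equal variances.
Since $I-I_*$ is concave and vanishes at zero, there is $u_0\in[0,1]$ with $D\le0$ on $(0,u_0)$ and $D\ge0$ on $(u_0,1)$.
If $u_0=1$ the claim is clear, and if $u_0=0$ then $D\equiv0$.
Otherwise consider
\[
    W\triangleq\frac{j^2}{K}\Bigl(\frac1I+\frac1{I_*}\Bigr)
    =\Bigl(\frac{j}{1-u}\Bigr)^2\cdot\frac{1-u}{K}\cdot\Bigl(\frac{1-u}{I}+\frac{1-u}{I_*}\Bigr).
\]
Each factor is nonnegative and nonincreasing, by convexity of $j$ and concavity of $K$, $I$ and $I_*$.
Thus $\int WKD\le W(u_0)\int KD\le0$, which is \eqref{eq:compare}.

\paragraph{Choice of the test function.}
Let $\omega=\sqrt{\gamma^2+\theta}$ and let $\Pi_*$ be the distribution function of $Z_*$.
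Define $j$ by
\[
    j(\Pi_*(x))=J(x)\triangleq e^{\gamma x}\,\frac{\sinh(\omega(1-x))}{\sinh\omega},\qquad0\le x\le1 .
\]
Then $j'(\Pi_*)=J'/\pi_*$ and $(J'/\pi_*)'=\theta J/\pi_*\ge0$, so $j$ is convex.
Using $\int(1+j')^2=\int(j')^2-1$ and integrating by parts,
\[
    \theta\,\Phi(I_*,j)=p\int_0^1\frac{\theta J^2+(J')^2}{\pi_*}\,dx-p=-J'(0)-p=\Gamma(\gamma^2+\theta)-\Gamma(\gamma^2).
\]
By \eqref{eq:compare} and Lemma~\ref{lm:elem}, $\Phi(I,j)\le\sigma+pt/4$.
Substitution in \eqref{eq:dual} proves the first assertion.
For the second, take $j(u)=1-u$ in \eqref{eq:compare}:
\[
    \frac wp=p\int_0^1\frac{(1-u)^2}{I^2}\,du
    \le\int_0^1\frac{\sinh^2(\gamma(1-x))}{\sinh^2\gamma}\,dx=\Gamma'(\gamma^2)\le\frac{2\sigma}{\sqrt3}.
\]
This completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:over}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\sigma=1$.
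We repeatedly use $\sup_{t\ge0}\{-pt+\sqrt{At}\}=A/(4p)$ for $A\ge0$.

The upper bound in Part~(1) is \eqref{eq:square}.
For the lower bound put $P=p\bar z$, so that $p\le P\le1$ by Lemma~\ref{lm:d}.
Since $|\Delta_th|\le|\Delta_tZ|$, equation \eqref{eq:v} gives $v(t)\ge2wt$.
By \eqref{eq:Epsi}, $w\ge P^2$.
Hence $R\ge w/p\ge P$, which settles the case $P\ge3/4$.

Let $P\le3/4$.
We have $\mathcal E(h,\id)=P$ and $\int(2+\xi)d\nu_{\id}=3$.
By \eqref{eq:Lspec}, \eqref{eq:y} and Cauchy--Schwarz,
\[
    \Var(L(1))\ge2\int\frac{\xi^2}{2+\xi}\,d\nu_h\ge\frac{2\,\mathcal E(h,\id)^2}{\int(2+\xi)d\nu_{\id}}=\frac{2P^2}3 .
\]
Taking $t=1$ in \eqref{eq:RQ} and using Lemma~\ref{lm:d},
\[
    R\ge-P+2\sqrt{1-e^{-1/2}+P^2/3}.
\]
The right-hand side decreases on $[0,3/4]$ and exceeds $0.77$ at $P=3/4$.

For Part~(2), Lemma~\ref{lm:d} gives $R\ge-pt+2\sqrt{t/(t+2)}$.
Let $p\to0$ and then $t\to\infty$.
The last statement of Part~(2) follows from $p\sigma\le\sigma/\bar z$.

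For Part~(3), \eqref{eq:v} gives $\sqrt{v(t)}\le\sqrt2+\sqrt{2wt}$.
Hence $R_b\le\sqrt2\,b+b^2w/(2p)$, and Proposition~\ref{prop:idle} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:over}]
The concave function $\log\pi$ is maximized at $r=c^{1/k}$, where its second derivative is $-kr^{k-1}$.
In the variable $y=\sqrt{kr^{k-1}}\,(x-r)$, the difference $\log\pi(x)-\log\pi(r)$ converges to $-y^2/2$ as $c\to\infty$.
Concavity supplies an exponential envelope, so the moments converge as well.
Thus $\bar z\sim r$ and $\sigma^2\sim1/(kr^{k-1})$, and $\sigma/\bar z\to0$.
Parts~(2) and~(3) of Theorem~\ref{thm:main} give the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

The function $g=\id-h$ has derivative in $[0,1]$, so $0\le\Delta_tZ\,\Delta_tg\le(\Delta_tZ)^2$.
By \eqref{eq:kappa} and Lemma~\ref{lm:d},
\[
    2p\bar zt\le\kappa(t)\le2p\bar zt+2\sigma^2 .
\]
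This proves \eqref{eq:PK} and $R^\times\ge\bar z$.
With $y=\sqrt{4p\bar zt+4\sigma^2}$,
\[
    -pt+\sqrt{2\kappa(t)}\le y-\frac{y^2-4\sigma^2}{4\bar z}\le\bar z+\frac{\sigma^2}{\bar z}\le2\bar z .
\]

If $H\equiv0$, then $g\equiv0$ and $R^\times=\bar z$.
For the other extreme take $c=n^{3/2}-1$ and $H(x)=n^{3/2}(1-e^{-nx})$.
Then $\pi(x)\propto\exp\{-x-\sqrt n\,e^{-nx}\}$.
As $n\to\infty$, dominated convergence gives $\bar z\to1$, $\sigma\to1$ and $p\to0$, and so $w\le p\bar z\to0$.
By \eqref{eq:kappa}, $\kappa(t)\ge d(t)-\sqrt{2wt\,d(t)}$.
Lemma~\ref{lm:d} now gives $\liminf_nR^\times\ge2\sqrt{t/(t+2)}$ for every $t$, so $R^\times/\bar z\to2$.

Finally let $H(x)=x^k$.
As $c\to\infty$, $\sigma/\bar z\to0$ by Corollary~\ref{cor:over}, so $R^\times/\bar z\to1$.
As $c\to-\infty$, dominated convergence for the density of $|c|Z$ gives $p/|c|\to1$ and $|c|\bar z\to1$, so $P=p\bar z\to1$.
Since $\mathcal E(g,g)\le\E[1-\psi(Z)]=1-P$, equation \eqref{eq:kappa} gives $\kappa(t)\le2t(P+\sqrt{1-P})$.
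Hence $R^\times/\bar z\le1+\sqrt{1-P}/P\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:HT}}

Work along any sequence $\alpha\downarrow0$.
Let $-p_\alpha t$, $s_\alpha(t)$ and $\kappa_\alpha(t)$ be the mean of the scaled net input, its standard deviation, and its covariance with the scaled offered input.
The scaled offered input has variance at most $Ct$, uniformly in $\alpha$, because the index of dispersion is bounded.
Together with the assumed uniform integrability, this makes the product of the two centered inputs uniformly integrable.
Hence $p_\alpha\to p^*>0$, and $s_\alpha\to s^*\triangleq\sqrt{v^*}$ and $\kappa_\alpha\to\kappa^*$ pointwise.
By \eqref{eq:v} and \eqref{eq:spectral}, $s^*(t)$ is at most a constant times $\sqrt t$.

Stationarity of increments and the triangle inequality give
\[
    |s_\alpha(t)-s_\alpha(t')|\le s_\alpha(|t-t'|)\le s_\alpha(t)+s_\alpha(t').
\]
Fix $\eta>0$.
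By Egorov's theorem, $s_\alpha\to s^*$ uniformly on a set $E\subset[0,3\eta]$ of measure greater than $2\eta$.
Every $t\in[0,\eta]$ is a difference of two points of $E$.
Therefore $\limsup_\alpha\sup_{[0,\eta]}s_\alpha\le2\sup_{[0,3\eta]}s^*$, which tends to zero with $\eta$.
Also
\[
    |\kappa_\alpha(t)-\kappa_\alpha(t')|\le\sqrt{C|t-t'|}\,s_\alpha(t)+\sqrt{Ct'}\,s_\alpha(|t-t'|).
\]
It follows that $s_\alpha$ and $\kappa_\alpha$ converge uniformly on compact sets.

Let $\eta'=p^*/(2\max\{b,1\})$, and choose $t_0$ with $s^*(t_0)<\eta't_0$.
Subadditivity gives $s_\alpha(t)\le\eta't+C'$ for all $t$ and all small $\alpha$.
Moreover $\sqrt{2\kappa_\alpha(t)^+}\le\sqrt{Ct}+s_\alpha(t)$.
Both objectives are thus negative outside a fixed compact interval, and they vanish at $t=0$.
The suprema therefore converge, and Theorems~\ref{thm:main} and~\ref{thm:cov} give the bounds. \qed

\subsection{Proof of Theorem~\ref{thm:MG}}

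In this proof $\pi$, $h$, $g$ and $M$ denote the queueing analogues of the earlier objects.

\paragraph{The stationary law.}
Define the kernel $Q(x,dy)=\lambda\bar F(x)\bar G(y-x)\mathbf 1\{y>x\}dy$.
Let $\mathcal U=\sum_{n\ge0}Q^n$ and $T(x)=\mathcal U(x,[x,\infty))$.
A path from $x$ with increments $r_1,\dots,r_n$ has weight
\begin{equation}\label{eq:weight}
    \prod_{i=1}^n\lambda\bar F(x+r_1+\dots+r_{i-1})\,\bar G(r_i)\,dr_i,
\end{equation}
which is nonincreasing in $x$.
Hence $T$ is nonincreasing, and $T=1+QT$.

The stationary law satisfies the level-crossing equation $\pi=p\delta_0+\pi Q$, where $\delta_0$ is the unit mass at zero and $p=\PP(Z=0)$ \cite{baccelli}.
Since $\pi Q^n[0,x]\le(\lambda x)^n/n!$, iteration gives $\pi=p\,\mathcal U(0,\cdot)$ and $T(0)=1/p$.
Above some finite level, $Q$ is dominated by a constant less than one times the law of a step $V_e$.
The paths below that level have finite total weight, and $\E[V_e^2]<\infty$.
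Thus $\sigma<\infty$, and $\sigma>0$ because $\bar F(0)>0$.

\paragraph{A martingale decomposition.}
Put $h(x)=p\int_0^xT(y)dy$ and $g=\id-h$.
Both functions are nondecreasing and $1$-Lipschitz, and $h$ is concave.
Between arrivals $h(Z)$ decreases at rate $pT(Z)\mathbf 1\{Z>0\}$.
Its jumps have compensator rate $p\,QT(Z)=p(T(Z)-1)$.
With $M$ the compensated sum of these jumps, we obtain $\Delta_th=L(t)-pt+M(t)$, and hence \eqref{eq:Ndecomp}.
Apply the product rule to $h(Z)^2$ and take expectations.
By stationarity and $h(0)=0$, this gives $\Var(M(t))=2pt\,\E[h(Z)]$.
The standard deviation of $\Delta_tg$ is at most $2\sigma$, so
\begin{equation}\label{eq:RbMG}
    R_b\le2b\sigma+\tfrac12b^2\,\E[h(Z)].
\end{equation}

\paragraph{Proof of Part (1).}
By \eqref{eq:RbMG} it suffices to show that $\E[h(Z)]\le77\sigma$.
Put $a=7\sigma$, $\theta=1/(4a)$ and $x_0=\bar z-3a$.
If $x_0\le0$, then $\E[h(Z)]\le\bar z\le21\sigma$.
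Assume $x_0>0$.
Let $Q_\theta(x,dy)=e^{-\theta(y-x)}Q(x,dy)$, and let $\omega(x)$ be its total mass, which is nonincreasing in $x$.
Then $\mathcal U_\theta\triangleq\sum_nQ_\theta^n$ satisfies $\mathcal U_\theta(x,dy)=e^{-\theta(y-x)}\mathcal U(x,dy)$.

We claim that $\omega(x_0)>1$.
Suppose not.
Then $Q_\theta$ is the transition kernel of a killed increasing Markov chain on $[x_0,\infty)$.
By \eqref{eq:weight}, $\phi(y)\triangleq\mathcal U_\theta(y,[y,y+a])$ is nonincreasing.
Stopping the chain at its first visit to an interval $J$ of length $a$ shows that $\mathcal U_\theta(y,J)\le\phi(y)$ for $y\ge x_0$.
Splitting each path at its first point above $x_0$ gives, for Borel sets $E\subset(x_0,\infty)$,
\[
    \pi(E)=\int_{x_0}^\infty s(y)\,\mathcal U(y,E)\,dy,\qquad
    s(y)\triangleq\int_{[0,x_0]}\lambda\bar F(x)\bar G(y-x)\,\pi(dx).
\]
The function $s$ is nonincreasing.
Since $e^{4\theta a}=e$,
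\[
    \pi(x_0,x_0+4a]\le4e\int_{x_0}^{x_0+4a}s\phi\le16e\int_{x_0}^{x_0+a}s\phi\le16e\,\pi(x_0,x_0+2a].
\]
By Chebyshev's inequality, the left side is at least $48/49$ and the right side is at most $16e/49$.
As $16e<48$, the claim follows.

Let $(S_n)$ be a random walk from zero whose step density is proportional to $e^{-\theta r}\bar G(r)$.
We have $T\ge QT$, and $\omega\ge1$ on $[0,x_0]$.
So $e^{\theta S_n}T(S_n)$ is a nonnegative supermartingale until the walk exceeds $x_0$.
The step distribution has hazard rate at least $\theta$.
The overshoot of any level is therefore stochastically smaller than an exponential variable $O$ of rate $\theta$.
Stopping at the first passage above $x\in[0,x_0]$ and using the monotonicity of $T$,
\[
    1/p=T(0)\ge e^{\theta x}\,\E[T(x+O)].
\]
Multiplying by $pe^{-\theta x}$ and integrating over $[0,x_0]$ gives $\E[h(x_0+O)]-\E[h(O)]\le1/\theta$.
Since $\E[h(O)]\le1/\theta$, we obtain $h(x_0)\le2/\theta=8a$.
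By concavity, $\E[h(Z)]\le h(\bar z)\le8a+3a=77\sigma$.

\paragraph{Proof of Part (2).}
The function $\eta(r)\triangleq\lambda\E[\bar F(Z)T(Z+r)]$ is positive and nonincreasing.
In \eqref{eq:Ndecomp}, $\Cov(X(t),\Delta_tg)=O(\sqrt t)$.
The covariance of $X(t)$ and $M(t)$ is the expected sum of the products of their jumps.
With $V$ independent of $Z$,
\[
    \kappa_\infty=\lambda\E\bigl[\bar F(Z)V\bigl(h(Z+V)-h(Z)\bigr)\bigr]=p\,\E\Bigl[V\int_0^V\eta(r)dr\Bigr].
\]
Writing the endpoint of each path in $\pi=p\,\mathcal U(0,\cdot)$ as the sum of its increments,
\[
    \bar z=\iint(y-x)T(y)\,Q(x,dy)\,\pi(dx)=\E\Bigl[\int_0^Vr\eta(r)dr\Bigr]=\frac{\E[V_e\,\eta(V_e)]}{\mu}.
\]
Monotonicity gives $\int_0^V(V-2r)\eta(r)dr\ge0$.
Since also $\eta\le\eta(0)$ and $\E[V^2]/2=\E[V_e]/\mu$,
\begin{equation}\label{eq:sandwich}
    \bar z\le\frac{\kappa_\infty}{2p}\le\frac{\eta(0)\E[V_e]}{\mu}.
\end{equation}
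Next,
\[
    \mu^{-1}\E[\eta(V_e)]=\E[QT(Z)]=\E[T(Z)]-1\ge\eta(0)/\lambda-1 .
\]
Let $\chi=1-\eta(V_e)/\eta(0)\in[0,1]$.
The last display and \eqref{eq:sandwich} give $0\le\E[\chi]\le1-\rho^{-1}+\mu/\eta(0)\le\delta$.
Using \eqref{eq:sandwich} once more, and then Cauchy--Schwarz with $\chi^2\le\chi$,
\[
    \frac{\bar z}{\kappa_\infty/(2p)}\ge1-\frac{\E[V_e\chi]}{\E[V_e]}\ge1-\frac{\sqrt{\delta\,\E[V_e^2]}}{\E[V_e]}.
\]
This completes the proof. \qed

\end{document}
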